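# Proximal Gradient Methods with Exact Subspace Minimization Do Not Accelerate: A Worst-Case Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case complexity of subspace minimization along proximal gradient directions. On a quadratic with condition number $\kappa$, minimizing over the plane of the gradient and the previous step is the conjugate gradient method, which needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. We show that a polyhedral regularizer can remove this acceleration entirely. Specifically, we construct a composite problem on which exact minimization needs $\Omega(\kappa\log(1/\varepsilon))$ iterations, for every choice of proximal stepsizes and every subspace between this plane and the span of the whole history. We then allow arbitrary feasible points of the span. For a quadratic smooth term and stepsizes at most $T/L$, with $1\le T\le\kappa/2$, we prove that the optimal complexity is $\Theta((\kappa/\sqrt T)\log(1/\varepsilon))$. It is attained by averaging long proximal gradient steps with fixed weights.

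## 1 Introduction

Many models in statistics, imaging and signal recovery lead to the composite problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, and $g$ is proper, convex and lower semicontinuous. Write $\kappa=L/\mu$. The proximal gradient method reaches accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. Accelerated methods [2, 14] replace $\kappa$ by $\sqrt\kappa$, and they replace the convex rate $O(1/N)$ by $O(1/N^2)$.

Subspace methods choose the momentum by minimization instead of by a formula. Yuan and Stoer [17] minimize a quadratic model over the plane spanned by the gradient and the previous step. When $g=0$, exact subspace minimization is well understood. On quadratics this plane gives the conjugate gradient method [9]. On smooth convex functions the span of all past gradients gives the optimal rate [6, 13]. Kuruzov, Dorofeev and Gasnikov [11] recently proved that on smooth strongly convex functions a window of past gradients and steps accelerates if and only if its length is at least of order $\sqrt\kappa$. Their hard functions are not quadratic, and enough memory always overcomes them.

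For nonsmooth $g$, it is natural to replace the gradient by the proximal gradient direction. This idea goes back at least to Elad, Matalon and Zibulevsky [7]. Chen and Yang [4] asked whether the Yuan–Stoer algorithm extends to (1). They approximately minimize a proximal Newton model over the plane of the proximal gradient direction and the previous step. Their method outperforms FISTA in their experiments, but their proved contraction factor is at best $1-\Theta(1/\kappa)$, and they leave fast asymptotic convergence open. The proximal conjugate gradient method of Hamana and Narushima [8] also has no accelerated guarantee. The accelerated geometric method of [5] does search along a line, but it solves an equation there instead of minimizing $F$. This leaves the following question:

> *Does subspace minimization accelerate the proximal gradient method, at least when $f$ is quadratic, the subproblems are solved exactly, and memory and stepsizes are unrestricted?*

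We show that the answer is no. Our results are the following.

- We construct a quadratic $f$ and a polyhedral $g$ on which all exact subspace methods generate the same iterates and converge with factor $1-\Theta(1/\kappa)$ (Theorem 1). The stepsizes are arbitrary. The subspaces may contain all past proximal gradient directions, all past gradients and all their Hessian–vector products. Thus, in the worst case, neither solving the model of [4] exactly nor enlarging its subspace improves the order of the rate.
- For bounded stepsizes we remove the exactness assumption. On a LASSO problem, no descent method that combines proximal gradient directions improves on the contraction factor $1-t\mu$ of the largest admissible stepsize $t$ (Proposition 1). This applies to the algorithm of [4] with scalar metrics and to the algorithm of [8].
- For quadratic $f$ and stepsizes at most $T/L$, the optimal complexity of feasible span methods is $\Theta((\kappa/\sqrt T)\log(1/\varepsilon))$ (Theorems 2 and 3). With $T=\kappa$, fixed averaging weights give the accelerated rate on the problem where exact minimization fails.

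Long steps alone are known to give a partial acceleration of the proximal gradient method [3], and there are lower bounds for stepsize schedules without momentum [12]. Our lower bounds allow momentum and unlimited memory.

The paper proceeds as follows. Section 2 defines the classes of methods. Section 3 proves the lower bound for exact subspace minimization. Section 4 treats bounded stepsizes, and Section 5 gives the matching algorithm. Section 6 lists open questions.

## 2 Preliminaries

From now on $f$ is quadratic, with Hessian $Q$ satisfying $\mu I\preceq Q\preceq LI$. We denote the minimizer of (1) by $x^*$ and the minimum by $F^*$. For a symmetric matrix $H$, possibly indefinite, we write $\langle x,y\rangle_H=x^\top Hy$ and $\|x\|_H^2=x^\top Hx$.

The proximal gradient direction at $x$ with stepsize $t>0$ is
$$v(x,t):=\operatorname{prox}_{tg}(x-t\nabla f(x))-x .$$
It is characterized by
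$$v=v(x,t)\iff-\nabla f(x)-v/t\in\partial g(x+v).\tag{2}$$
Along a sequence $\{x^k\}$ with stepsizes $\{t_k\}$ we put $v_k=v(x^k,t_k)$, $s_k=x^k-x^{k-1}$ and $s_0=0$.

**Definition 1.** Let $\mathcal K_k$ be the smallest $Q$-invariant subspace containing $\nabla f(x^j)$ and $v(x^j,t)$ for all $j\le k$ and $t>0$. An *exact subspace method* chooses $t_k>0$ and a subspace $\mathcal L_k$, and sets
$$x^{k+1}=\arg\min_{x\in x^k+\mathcal L_k}F(x),\qquad \operatorname{span}\{v_k,s_k\}\subseteq\mathcal L_k\subseteq\mathcal K_k .$$

**Definition 2.** A *span method with stepsize bound $t$* generates points
$$x^{k+1}\in x^0+\operatorname{span}\{v_0,\dots,v_k\},\qquad 0<t_k\le t.$$
It is *feasible* if every $x^k$ lies in $\operatorname{dom}g$.

In both definitions the choices may use complete knowledge of $f$ and $g$.

**Remark 1.** In [4] the regularizer is $g(Ax)$, and the experiments use scalar multiples of a fixed preconditioner. For $A=I$ their direction is $v_k$. If moreover $g$ is finite, their two-dimensional proximal Newton subproblem is the one in Definition 1 with $\mathcal L_k=\operatorname{span}\{v_k,s_k\}$.

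With $t_k=1/L$, an exact subspace method satisfies
$$F(x^{k+1})\le F(x^k+v_k)\le\min_x\Big\{F(x)+\tfrac{L-\mu}2\|x-x^k\|^2\Big\}.$$
Taking $x=x^k+(x^*-x^k)/\kappa$ gives the standard bound
$$F(x^{k+1})-F^*\le(1-1/\kappa)\,(F(x^k)-F^*).\tag{3}$$

## 3 Exact subspace minimization

In this section we prove that (3) is sharp up to the constant in front of $1/\kappa$. We prescribe a trajectory and recover the function by convex interpolation, as in [16]. A geometrically shrinking trajectory common to all subspaces, with residuals that are quadratic in the ratio of scales, is also used in [11]. Revealing one coordinate per iteration is the classical device of [13]. The additional ingredient here is to interpolate $g$ along entire rays, which makes the proximal gradient direction independent of the stepsize.

### 3.1 Regularizers with prescribed directions

Let $f(x)=\frac12\|x\|_Q^2$. Suppose we are given points $x^0,\dots,x^K$ with $s_1\ne0$, directions $d_1,\dots,d_{K-1}$, numbers $F_1,\dots,F_K$ and vectors $\zeta_1,\dots,\zeta_K$. Define
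$$\alpha_{jk}=F_j-F_k-\tfrac12\|x^j-x^k\|_Q^2,\qquad \gamma_j=-\langle Qx^j+d_j,d_j\rangle,\qquad \beta_{jk}=\gamma_j+\langle Qx^k,d_j\rangle .$$
In the following conditions, $j$ and $k$ range over the positive indices for which the terms are defined, unless stated otherwise.

- **(C1)** For $j\ne k$: $\ \alpha_{jk}+\langle d_k,x^j-x^k\rangle>0$ and $\beta_{jk}+\langle d_k,d_j\rangle>0$.
- **(C2)** For $j<k$: $\ \alpha_{jk}>0$ and $\beta_{jk}>0$.
- **(C3)** For $j\ge2$: $\ \alpha_{j1}-\langle Qs_1,x^j-x^1\rangle>0$ and $\langle s_1,x^j-x^1\rangle\ge0$. For $j\ge1$: $\ \beta_{j0}>0$ and $\langle s_1,d_j\rangle\ge0$.
- **(C4)** $\langle\zeta_k,x^j-x^k\rangle$ is zero for $0\le j\le k$ and positive for $j>k$. Also, $\langle\zeta_k,d_j\rangle$ is zero for $j<k$ and positive for $j\ge k$.

**Lemma 1.** *Under (C1)–(C4) there are $\Lambda>0$ and a maximum $g$ of finitely many affine functions such that, for all $t>0$:*

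*(a) $F(x^k)=F_k$ and $-\Lambda\zeta_k\in\partial F(x^k)$ for $1\le k\le K$;*

*(b) $v(x^k,t)=td_k$ for $1\le k<K$;*

*(c) $v(x^0,t)=\min\{1,t\Lambda\}\,s_1$.*

*Proof.* Put $g_k=F_k-f(x^k)$ and $\ell_{k,w}(x)=g_k-\langle Qx^k+w,x-x^k\rangle$. For $j\ge1$, direct calculation gives
$$g_j-\ell_{k,w}(x^j)=\alpha_{jk}+\langle w,x^j-x^k\rangle,\qquad \gamma_j-\langle\nabla\ell_{k,w},d_j\rangle=\beta_{jk}+\langle w,d_j\rangle.\tag{4}$$
Let $g$ be the maximum of the pieces
$$\ell_{k,d_k}\ \ (1\le k<K),\qquad \ell_{k,\Lambda\zeta_k}\ \ (1\le k\le K),\qquad \ell_{1,-Qs_1},\qquad \ell_{1,\Lambda s_1-Qs_1}.$$
For large $\Lambda$, both expressions in (4) are nonnegative for every piece. This follows from (C1) for the first family, from (C2) and (C4) for the second, and from (C3) for the last two pieces. Hence $g(x^j)=g_j$ for $j\ge1$, and every piece has slope at most $\gamma_j$ along $d_j$.

The piece $\ell_{k,\Lambda\zeta_k}$ is active at $x^k$, which proves (a).

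The piece $\ell_{k,d_k}$ is active at $x^k$ and has the maximal slope $\gamma_k$ along $d_k$. It is therefore active on the whole ray $x^k+td_k$, $t\ge0$. Its gradient is $-Qx^k-d_k$, so (2) gives (b).

The last two pieces are active at $x^1$, with gradients $-Qx^0$ and $-Qx^0-\Lambda s_1$. At $x^0$, the value of the last piece tends to infinity with $\Lambda$, while the values of all other pieces do not depend on $\Lambda$. So for large $\Lambda$ the last piece is active on the segment $[x^0,x^1]$. If $t\Lambda\le1$, (2) gives $v(x^0,t)=t\Lambda s_1$. If $t\Lambda>1$, then $-Qx^0-s_1/t$ is a convex combination of the two gradients, and (2) gives $v(x^0,t)=s_1$. ∎

### 3.2 Selection of the trajectory

Most of the objective gap will be carried by one slow coordinate $u$. Each $d_k$ is dominated by other coordinates, and it ceases to be a descent direction after one iteration. The plane $x^k+\operatorname{span}\{d_k,s_k\}$ contains a corner of $g$ with a lower objective value. Exact minimization moves to that corner, and every second move excites a fresh pair of coordinates.

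Normalize $L=1$ and $\mu=1/\kappa$. Fix an integer $m\ge1$ and put $K=2m+2$. The coordinates are $u$ and the pairs $(p_i,q_i)$, $0\le i\le m$. Let
$$f(x)=\frac12\sum_{i=0}^mp_i^2+\mu(u^2+uq_0+q_0^2)+\frac\mu2\sum_{i=1}^mq_i^2 .$$
The eigenvalues of $Q$ are $\mu$, $3\mu$ and $1$. If $\Pi$ is the projector onto the $p$-coordinates and $\nu:=6\mu$, then
$$0\preceq Q-\Pi\preceq\tfrac\nu2I.\tag{5}$$

Let $\sigma>0$ be a small constant and $B$ a large constant, and put
$$\lambda=10^{-3},\qquad\rho=1-(988B-976)\nu .$$
The indices $2i+1$ and $2i+2$ form *block* $i$. For $k$ in block $i$ we write $i(k)=i$ and $\omega_k=\rho^i$. All pairs of $x^k$ vanish except pair $i$, which equals
$$\omega_k(2,B)\ \text{ for odd }k,\qquad \omega_k(1,B-4)\ \text{ for even }k.$$
The $u$-coordinate of $x^k$ is
$$u_k=-\omega_k\sigma(1/\nu+b_k),\qquad b_1=991,\quad b_k=0\ \ (k\ge3\text{ odd}),\quad b_k=976\ \ (k\text{ even}).$$
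Thus
$$u_2-u_1=15\sigma,\qquad u_{2i+2}-u_{2i+1}=-976\sigma\rho^i\ \ (i\ge1),\qquad u_{2i+3}-u_{2i+2}=988B\sigma\rho^i .$$
We define $x^0$ by requiring that pair $0$ of $s_1$ be $(\kappa,-\kappa)$ and that all other coordinates of $s_1$ vanish.

The objective values are
$$F_k=\tfrac\nu2u_k^2+\omega_k^2a_k,\qquad a_k=0.55\ \ (k\text{ odd}),\quad a_k=0\ \ (k\text{ even}),$$
and the directions are
$$d_1=\frac{s_2}{15}-\frac{s_1}{60\kappa},\qquad d_k=\frac1{12}\Big(s_{k+1}+\frac{s_k}B\Big)\ \ (k\ge3\text{ odd}),\qquad d_k=\lambda\Big(s_k+\frac{2s_{k+1}}B\Big)\ \ (k\text{ even}).\tag{6}$$

With $i=i(k)$, the nonzero pairs of $d_k/\omega_k$ are as follows.

| | pair $i-1$ | pair $i$ | pair $i+1$ |
|---|---|---|---|
| $k=1$ | | $\frac1{12}(-1,-3)$ | |
| $k\ge3$ odd | $-\frac1{12\rho}(\frac1B,\,1-\frac4B)$ | $\frac1{12}(-1+\frac2B,\,-3)$ | |
| $k$ even | | $\lambda(-1-\frac2B,\,-6+\frac8B)$ | $\lambda\rho(\frac4B,\,2)$ |

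Let $\sigma_k$ be the $u$-coordinate of $d_k/\omega_k$. Then
$$\sigma_2=1.991\sigma,\qquad \sigma_k=\frac{988/\rho-976}{12}\,\sigma\ \ (k\ge3\text{ odd}),\qquad \sigma_k=\sigma\ \text{ otherwise}.\tag{7}$$

**Lemma 2.** *There are absolute constants $\sigma$, $B$ and $\kappa_0$ such that (C1)–(C3) hold for all $\kappa\ge\kappa_0$ and all $m$.*

*Proof.* We choose first $\sigma$ small, then $B$ large, and then $\kappa_0$ large. The symbol $o(1)$ denotes a quantity that this order of choices makes arbitrarily small, uniformly in $j$, $k$ and $m$. The letter $C$ denotes constants that depend only on $\sigma$ and $B$.

*Step 1: the first inequality of (C1).* Let $\hat x_k$ and $\hat d_k$ be $x^k/\omega_k$ and $d_k/\omega_k$ with the $u$-coordinate set to zero. Put $r=\omega_j/\omega_k$ and $\Delta=(u_j-u_k)/\omega_k$. By (5),
$$\frac{\alpha_{jk}+\langle d_k,x^j-x^k\rangle}{\omega_k^2}\ge\frac\nu4\Delta^2+(\sigma_k-\sigma-\nu\sigma b_k)\Delta+P(r),\tag{8}$$
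where
$$P(r)=r^2a_j-a_k+\langle\hat d_k,r\hat x_j-\hat x_k\rangle-\tfrac12\|\Pi(r\hat x_j-\hat x_k)\|^2-\tfrac\nu4\|r\hat x_j-\hat x_k\|^2 .$$
We claim that $P(1)\ge0.02$. There are three cases.

- If $j,k$ are in the same block and $k$ is odd, then $P(1)=-0.55+\frac{13}{12}-\frac12+o(1)=\frac1{30}+o(1)$.
- If they are in the same block and $k$ is even, then $P(1)=0.55-25\lambda-\frac12+o(1)=0.025+o(1)$.
- If they are in different blocks, then $\langle\hat d_k,\hat x_j-\hat x_k\rangle/B$ is at least $\frac{3-1}{12}+o(1)$ for odd $k$ and at least $6\lambda+o(1)$ for even $k$. Hence $P(1)\ge\lambda B-5$.

Next, $\Delta=(1-r)\sigma(1/\nu+b_j)+\sigma(b_k-b_j)$, so $|r-1|\le C\nu(1+|\Delta|)$. Since $P$ is a quadratic polynomial with coefficients bounded by $C$,
$$P(r)\ge0.02-C\nu(1+|\Delta|)-C\nu^2\Delta^2 .$$
For $k\ne2$, (7) shows that the middle term of (8) is at least $-C\nu|\Delta|$. For $k=2$ we have $\Delta\ge-15\sigma$, so this term is at least $-15\sigma^2-C\nu|\Delta|$. Therefore the right side of (8) is at least
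$$0.02-15\sigma^2+\tfrac\nu8\Delta^2-C\nu(1+|\Delta|).$$
Its minimum over $\Delta\in\mathbb R$ is $0.02+o(1)>0$.

*Step 2: the first inequality of (C2).* If $j<k$ lie in the same block, then $\alpha_{jk}/\omega_j^2=0.55-\frac12+o(1)>0$. Otherwise $u_j<u_k<0$ and
$$u_k-u_j\ge\sigma\omega_j(988B-1952)\ge\sigma\omega_jB .$$
Using (5) and $(u_k-u_j)^2\le|u_j|(u_k-u_j)\le u_j^2-u_k^2$, we get
$$\alpha_{jk}\ge\tfrac\nu4|u_j|(u_k-u_j)-5\omega_j^2\ge(\sigma^2B/4-5)\,\omega_j^2>0 .$$

*Step 3: the second inequalities of (C1) and (C2).* By (5) and (7), $\|(Q-\Pi)x^k\|/\omega_k=o(1)$ and $\sigma_k=o(1)$. Hence
$$\gamma_j/\omega_j^2\ge\tfrac2{12}-\tfrac{11}{144}+o(1)\ \ (j\text{ odd}),\qquad \gamma_j/\omega_j^2=\lambda-41\lambda^2+o(1)\ \ (j\text{ even}).$$
In particular, $\gamma_j>0$.

Suppose first that $i(k)\ge i(j)-2$, so that $\omega_k/\omega_j\le1+o(1)$. The table of pairs gives the following lower bounds, up to $o(1)$.

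| $j$ | $k\ne j$ | $\beta_{jk}/\omega_j^2$ | $\langle d_k,d_j\rangle/\omega_j^2$ |
|---|---|---|---|
| odd | same block | $1/144$ | $19\lambda/12$ |
| even | same block | $-\lambda-41\lambda^2$ | $19\lambda/12$ |
| odd | another block | $13/144$ | $-\lambda/6$ |
| even | another block | $\lambda-41\lambda^2$ | $-\lambda/6$ |

For the last column, the only negative limiting products are $-12\lambda^2$, between $d_{2i+2}$ and $d_{2i+4}$, and $-\lambda/6$, between $d_{2i+2}$ and $d_{2i+5}$. In each row the two bounds have a positive sum. The bound on $\beta_{jk}$ is itself positive except in the second row, where $k<j$. This proves (C2), and it proves (C1) in the present case.

Now suppose that $i(k)\le i(j)-3$. Then $Qx^k+d_k$ and $d_j$ have no nonzero pair in common. The $u$-coordinate of $d_j$ is positive. That of $Qx^k+d_k$ is at least
$$2\mu u_k+\omega_k\sigma_k\ge\omega_k\sigma(\tfrac23-2\mu b_k)>0 .$$
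Thus $\beta_{jk}+\langle d_k,d_j\rangle=\gamma_j+\langle Qx^k+d_k,d_j\rangle>0$.

*Step 4: condition (C3).* The nonzero coordinates of $Qs_1$ are $u=-1$, $p_0=\kappa$ and $q_0=-2$. For $j\ge2$ this gives $-\langle Qs_1,x^j-x^1\rangle\ge\kappa-2B$, whereas $\alpha_{j1}/\kappa=o(1)$. The first inequality follows.

The nonzero coordinates of $Qx^0=Qx^1-Qs_1$ are $u=1+o(1)$, $p_0=2-\kappa$ and $q_0=2+o(1)$. For $j\ge4$, pair $0$ of $d_j$ vanishes, so $\langle Qx^0,d_j\rangle>0$. For $j\le3$, the $p_0$-coordinate of $d_j$ is at most $-1/(12B)$ and its other coordinates are bounded, so the same holds for large $\kappa$. Hence $\beta_{j0}>\gamma_j>0$.

Finally, $\langle s_1,x^j-x^1\rangle/\kappa$ equals $3$ for $j=2$ and $B-2$ for $j\ge3$. By the table of pairs, $\langle s_1,d_j\rangle$ is positive for $j\le3$ and zero for $j\ge4$. ∎

### 3.3 The lower bound

We can now prove the main result.

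**Theorem 1.** *There are absolute constants $c_0,C_0,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $N\ge1$. Then there exist a quadratic $f$ whose Hessian has only the eigenvalues $\mu$, $3\mu$ and $L$, a finite polyhedral convex function $g$, and a point $x^0\neq x^*$, such that all exact subspace methods generate the same iterates $x^1,\dots,x^N$, and*
$$F(x^k)-F^*\ge c_0\,\mu\|x^0-x^*\|^2\Big(1-\frac{C_0}\kappa\Big)^k,\qquad1\le k\le N.$$

*Proof.* By scaling, assume $L=1$. Take the data of Section 3.2. They satisfy $F_k\ge\sigma^2\kappa\rho^k/12$, and $F_K\to0$ as $m\to\infty$. Choose $m$ so that $K>N$ and $F_K\le\sigma^2\kappa\rho^N/24$.

Append $K-1$ new coordinates with unit vectors $e_2,\dots,e_K$, on which $Q$ acts as $\mu I$. For $k\ge2$, replace $x^k$ by $x^k+\delta(e_2+\dots+e_k)$. Keep the values $F_k$, and define $d_k$ by (6) from the new steps. For small $\delta>0$, the finitely many strict inequalities in (C1)–(C3) persist. The two weak inequalities are unchanged, because $s_1$ has no component in the new coordinates.

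Put $\zeta_k=e_{k+1}+\dots+e_K$, with $\zeta_K=0$. Then $\langle\zeta_k,s_j\rangle$ equals $\delta$ for $j>k$ and $0$ for $j\le k$. All coefficients in (6) are positive except that of $s_1$, so (C4) holds. Let $g$ be given by Lemma 1.

Let $E_k$ be the orthogonal complement of $e_{k+1},\dots,e_K$. By Lemma 1(a) and strong convexity, $x^k$ is the unique minimizer of $F$ over $E_k$. In particular, $x^*=x^K$.

Suppose that a method has generated $x^0,\dots,x^k$, with $k<K$. The subspace $E_{k+1}$ is $Q$-invariant and contains $x^0,\dots,x^{k+1}$. By Lemma 1(b), (c) and (6), it contains $\mathcal K_k$. The same statements show that $s_{k+1}\in\operatorname{span}\{v_k,s_k\}$, whatever $t_k$ is. Hence
$$x^{k+1}\in x^k+\mathcal L_k\subseteq E_{k+1},$$
and the method must choose $x^{k+1}$.

Finally, $\|x^0-x^*\|\le\sqrt2\kappa+\|x^1\|+\|x^K\|\le2\kappa$. For $k\le N$ we obtain
$$F(x^k)-F^*\ge\frac{\sigma^2\kappa}{24}\rho^k\ge\frac{\sigma^2}{96}\,\mu\|x^0-x^*\|^2\rho^k .$$
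This is the claim, with $c_0=\sigma^2/96$ and $C_0=6(988B-976)$. ∎

Together with (3), Theorem 1 shows that the best exact subspace method has worst-case complexity $\Theta(\kappa\log(1/\varepsilon))$ as $\varepsilon\to0$. Taking $\kappa=\max\{\kappa_0,2C_0N\}$ gives the sublinear counterpart.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every $N\ge1$, some problem of the above form satisfies $F(x^N)-F^*\ge cL\|x^0-x^*\|^2/N$ for all exact subspace methods.*

**Remark 2.** Without $g$, the two-dimensional method would minimize this $f$ in at most three iterations. With $g$, the horizon $N$ is arbitrary at fixed $\kappa$, so no accelerated or superlinear asymptotic rate can hold uniformly in the dimension. The dimension of the example grows with $N$. The constants $C_0$ and $\kappa_0$ are very large, and we have not tried to reduce them.

## 4 Span methods with bounded stepsizes

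We now drop exact minimization and bound the stepsizes instead. When $g=0$, such a bound is no restriction, since the span does not depend on the stepsizes. For composite problems it determines the complexity.

### 4.1 LASSO problems

**Proposition 1.** *Let $t>0$, $0<q<1-t\mu$ and $N\ge1$. There are a problem (1), with diagonal $Q$ and $g=\Lambda\|\cdot\|_1$, and a point $x^0$ such that every span method with stepsize bound $t$ that keeps $F(x^k)\le F(x^0)$ satisfies*
$$F(x^k)-F^*\ge\tfrac12q^{2k}(F(x^0)-F^*),\qquad k\le N.$$

*Proof.* Put $\pi_j=(1-t\mu)q^{j-1}>q^j$ and $\delta=N^{-1/2}$. In coordinates $x_0,\dots,x_{N+1}$, let
$$F(x)=\frac\mu2x_0^2+\frac\mu2\sum_{j=1}^N(x_j+\delta\pi_j)^2+\frac L2x_{N+1}^2-\Lambda\sum_{j=0}^Nx_j+\Lambda\|x\|_1 .$$
Start from $x^0=(1,\delta(1-\pi_1),\dots,\delta(1-\pi_N),0)$. Then $F(x^0)=\mu$ and $F^*\ge0$. By separability, $F(x)-F^*\ge\mu x_0^2/2$. It therefore suffices to prove that $x^k_0\ge q^k$.

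Consider the increasing affine spaces
$$H_k=\{x:\ x_j=\delta(x_0-\pi_j)\ \text{ for }\max\{k,1\}\le j\le N\}.$$
We show by induction that $x^k\in H_k$ and $x^k_0\ge q^k$. This holds for $k=0$. Suppose that it holds up to some $k<N$.

By soft thresholding, coordinate $0$ of $x^k+v_k$ is $(1-t_k\mu)x^k_0\ge\pi_{k+1}$. For $k<j\le N$, coordinate $j$ is $\delta((1-t_k\mu)x_0^k-\pi_j)$, because this number is nonnegative. Thus $x^k+v_k\in H_{k+1}$. The same argument applies to the earlier steps, so $v_0,\dots,v_k$ are parallel to $H_{k+1}$, and $x^{k+1}\in H_{k+1}$.

The bound $F(x^{k+1})\le\mu$ now gives
$$\delta(x_0^{k+1}-\pi_{k+1})=x^{k+1}_{k+1}\ge-\frac{\mu}{2\Lambda}.$$
Since $\pi_j>q^j$ for all $j\le N$, a sufficiently large $\Lambda$ yields $x_0^{k+1}\ge q^{k+1}$. ∎

**Remark 3.** For $t\le2/(L+\mu)$, the plain proximal gradient method contracts the distance to $x^*$ by the factor $1-t\mu$. The proof above shows that this factor is exactly optimal among descent span methods. The proposition covers the algorithm of [4] with $A=I$ and scalar metrics $P_k\succeq c_3I$, where $t=1/c_3$ and $c_3>\mu$. It also covers the algorithm of [8] when its initial stepsize is at most $t$.

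### 4.2 Simplex constrained quadratic problems

For a long step $t=T/L$, Proposition 1 leaves room for a speedup by the factor $T$. We next show that feasible methods can gain only $\sqrt T$. As in lower bounds for the Frank–Wolfe method [10], the iterates are confined to faces of a simplex.

**Theorem 2.** *Let $1\le T\le\kappa/2$ and $N\ge1$. There are a quadratic $f$, a simplex $\Omega$ and a point $x^0\in\Omega$ such that, when $g$ is the indicator of $\Omega$, every feasible span method with stepsize bound $t=T/L$ satisfies*
$$F(x^N)-F^*\ge\tfrac12\exp\big(-14N\sqrt T/\kappa\big)\,(F(x^0)-F^*).$$

*Proof.* Let $\mathcal P$ be the set of polynomials $p(z)=\sum_{i=0}^Nw_i(1-tz)^i$ with $w_i\ge0$ and $\sum_iw_i=1$. We first show that
$$\max_{z\in[\mu,L]}|p(z)|\ge\exp(-7N\sqrt T/\kappa)\qquad\text{for all }p\in\mathcal P.\tag{9}$$
We may assume that the maximum is at most $1$. Put $\xi=2(\mu+1/t)/(L-\mu)\le6/T$. The extremal growth property of Chebyshev polynomials gives
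$$p(-1/t)\le\cosh\big(N\operatorname{arccosh}(1+\xi)\big)\le\exp\big(N\sqrt{12/T}\big).$$
Let $\bar n=\sum_iiw_i$. By Jensen's inequality and $t\mu\le\frac12$,
$$p(-1/t)\ge2^{\bar n},\qquad p(\mu)\ge(1-t\mu)^{\bar n}\ge4^{-t\mu\bar n}.$$
Hence $p(\mu)\ge p(-1/t)^{-2T/\kappa}$, which proves (9).

The set $\mathcal P$ is convex and compact, and $\int p^2\,d\pi$ is convex in $p$ and linear in the measure $\pi$. By (9) and the minimax theorem, some probability measure $\pi$ on $[\mu,L]$ satisfies
$$\int p^2\,d\pi\ge\exp(-14N\sqrt T/\kappa)\qquad\text{for all }p\in\mathcal P.$$
Only finitely many moments of $\pi$ are involved, so by Carathéodory's theorem we may take it finitely supported. Average it with the uniform measure on $N+1$ distinct points of $[\mu,L]$. This loses at most a factor $2$ and gives at least $N+1$ distinct atoms $z_l$, with masses $\pi_l>0$.

Put $Q=\operatorname{diag}(z_l)$, $f(x)=\frac12\|x\|_Q^2$ and $x^0_l=\sqrt{\pi_l/z_l}$. The vectors $c_i=(I-tQ)^ix^0$, $0\le i\le N$, are linearly independent by the Vandermonde formula. Let
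$$\Omega=\operatorname{conv}\{0,c_0,\dots,c_N\},\qquad\Omega_k=\operatorname{conv}\{c_0,\dots,c_k\}.$$
Then $F^*=0$ and $\Omega\cap\operatorname{aff}\Omega_k=\Omega_k$.

If $x^k\in\Omega_k$ and $k<N$, then $x^k-t_kQx^k$ is a convex combination of $x^k$ and $(I-tQ)x^k$. It lies in $\Omega_{k+1}$, and so it equals $x^k+v_k$. By induction, $x^{k+1}\in\Omega\cap\operatorname{aff}\Omega_{k+1}=\Omega_{k+1}$. Thus $x^N=p(Q)x^0$ for some $p\in\mathcal P$, and $F(x^N)/F(x^0)=\int p^2\,d\pi$. ∎

## 5 Proximal gradient method with averaged long steps

The following method attains the bound of Theorem 2 for every quadratic $f$ and every proper, convex and lower semicontinuous $g$.

> **Algorithm 1** (averaged long steps)
>
> **Input:** $x^0\in\operatorname{dom}g$ and $T\in[1,\kappa]$. Set $t=T/L$, $\theta=1/(3\sqrt T)$ and $w^0=x^0$.
>
> **For** $k=0,1,\dots$
> 1. $y^k=(1-\theta)w^k+\theta x^k$
> 2. $z^k=y^k+v(y^k,t)$
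> 3. $x^{k+1}=(1-\theta)x^k+\theta z^k$
> 4. $w^{k+1}=(1-\theta)w^k+\theta x^{k+1}$

The points $x^k$, $w^k$ and $y^k$ are convex combinations of $x^0,z^0,\dots,z^{k-1}$. Hence the sequence $y^0,\dots,y^{N-1},x^N$ is that of a feasible span method with stepsize bound $t$. The averaging resembles the scheme of Auslender and Teboulle [1]. Their proximal step is not centered at the point where the gradient is evaluated, so their method lies outside Definition 2.

The analysis uses the forward–backward envelope of Patrinos and Bemporad [15], here with $t\ge1/L$. Put $\eta=1/t$, $M=Q-\eta I$ and
$$\varphi(y)=\min_x\Big\{F(x)-\tfrac12\|x-y\|_M^2\Big\},\qquad\Gamma(x,y)=F(x)-\tfrac12\|x-y\|_M^2-\varphi(y).$$
Since $f$ is quadratic, the function being minimized is
$$f(y)+\langle\nabla f(y),x-y\rangle+g(x)+\tfrac\eta2\|x-y\|^2 .$$
It is $\eta$-strongly convex, with minimizer $z(y)=y+v(y,t)$. Therefore
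$$\Gamma(x,y)\ge\tfrac\eta2\|x-z(y)\|^2.\tag{10}$$

**Lemma 3.** *For all $y$ and $h$,*
$$-\tfrac T2\|h\|_Q^2\le\varphi(y+h)-\varphi(y)-\langle z(y)-y,h\rangle_M\le-\tfrac12\|h\|_M^2,\tag{11}$$
$$\varphi(y)-F^*\le\frac{\eta^2}{2\mu}\|z(y)-y\|^2.\tag{12}$$

*Proof.* With $z=z(y)$,
$$F(x)-\tfrac12\|x-y-h\|_M^2=\varphi(y)+\langle z-y,h\rangle_M-\tfrac12\|h\|_M^2+\big[\Gamma(x,y)+\langle x-z,Mh\rangle\big].$$
The bracket vanishes at $x=z$, and by (10) it is always at least $-\frac t2\|Mh\|^2$. Since $M+tM^2=tQ^2-Q\preceq TQ$, minimizing over $x$ gives (11).

Taking $x=x^*$ in (10) gives
$$F^*\ge\varphi(y)+\tfrac\mu2\|x^*-y\|^2-\eta\langle x^*-y,z-y\rangle,$$
which implies (12). ∎

**Theorem 3.** *The iterates of Algorithm 1 satisfy*
$$F(x^k)-F^*\le3T\Big(1-\frac{\sqrt T}{12\kappa}\Big)^k(F(x^0)-F^*).$$

*Proof.* We drop the index $k$ and mark the next iterate by $+$. Put $\bar\theta=1-\theta$, $a=z-x$ and $r=x-w$. Then
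$$x-y=\bar\theta r,\qquad w=y-\theta r,\qquad w^+=y+\theta^2a,\qquad r^+=\bar\theta(r+\theta a).$$
Let $G=F(x)-\varphi(w)$ and $\Gamma=\Gamma(x,w)=G-\frac12\|r\|_M^2\ge0$. Define
$$V=F(x)-F^*+\Gamma+G+\tfrac32\eta\|r\|^2,\qquad D=\Gamma+G+\eta\|r\|^2=2\Gamma+\tfrac12\|r\|_Q^2+\tfrac\eta2\|r\|^2 .$$
Thus $V\ge F(x)-F^*$. We show that $V^+\le V-\theta D$ and $V\le4(\kappa/T)D$.

By the convexity of $g$ and the definition of $\varphi$,
$$F(x^+)\le\bar\theta F(x)+\theta F(z)-\tfrac{\theta\bar\theta}2\|a\|_Q^2,\qquad F(z)=\varphi(y)+\tfrac12\|a+\bar\theta r\|_M^2.\tag{13}$$
Bounding $\varphi(y)$ from above by (10) gives
$$\frac{F(x^+)-F(x)}\theta\le\tfrac\theta2\|a\|_Q^2-\eta\|a\|^2+\bar\theta\langle a,r\rangle_M.\tag{14}$$
Applying (11) with $h=\theta^2a$ and with $h=-\theta r$ gives
$$-\varphi(w^+)\le-\varphi(y)-\theta^2\langle a+\bar\theta r,a\rangle_M+\tfrac{\theta^4T}2\|a\|_Q^2,$$
$$-\varphi(y)\le-\varphi(w)-\theta\langle a+\bar\theta r,r\rangle_M-\tfrac{\theta^2}2\|r\|_M^2 .$$
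Add to (13) the first of these inequalities and $\bar\theta$ times the second. The result is
$$\frac{G^+-G}\theta\le-G-\tfrac\theta2(1-\theta^2T)\|a\|_Q^2-(\tfrac12-\theta)\eta\|a\|^2-\theta\bar\theta\langle a,r\rangle_M-\tfrac{\bar\theta}2\|r\|_M^2.\tag{15}$$
Moreover,
$$\frac{\|r^+\|_M^2-\|r\|_M^2}{2\theta}=\bar\theta^2\langle a,r\rangle_M+\tfrac{\theta\bar\theta^2}2\|a\|_M^2-(1-\tfrac\theta2)\|r\|_M^2.\tag{16}$$
Add (14) and (15) and subtract (16). The mixed terms cancel. Since $\theta^2T=\frac19\le\bar\theta^2$, we get
$$\frac{F(x^+)+\Gamma^+-F(x)-\Gamma}\theta\le-\Gamma-\tfrac32\bar\theta\eta\|a\|^2.\tag{17}$$

Next, write $M=Q-\eta I$ in (15) and use
$$-\theta\langle a,r\rangle_Q\le\tfrac12\|r\|_Q^2+\tfrac{\theta^2}2\|a\|_Q^2,\qquad\langle a,r\rangle\le\tfrac12\|a\|^2+\tfrac12\|r\|^2 .$$
Because $\theta\le\frac13$, the resulting coefficients of $\|a\|_Q^2$ and $\|a\|^2$ are nonpositive. This gives the first inequality below, and the second follows from the convexity of $\|\cdot\|^2$:
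$$\frac{G^+-G}\theta\le-G+\tfrac\eta2\|r\|^2,\qquad\frac{\|r^+\|^2-\|r\|^2}\theta\le-\|r\|^2+\bar\theta\|a\|^2.\tag{18}$$
Combining (17) and (18) yields $V^+\le V-\theta D$.

By (10),
$$\|z(w)-w\|^2\le2\|z(w)-x\|^2+2\|r\|^2\le4D/\eta .$$
So (12) gives $\varphi(w)-F^*\le2(\kappa/T)D$. Consequently,
$$V=(\varphi(w)-F^*)+\big(\Gamma+\tfrac12\|r\|_Q^2\big)+D\le4(\kappa/T)D,$$
and $V^+\le(1-\sqrt T/(12\kappa))V$.

Initially, $V=F(x^0)-F^*+2\Gamma(x^0,x^0)$. The smoothness of $f$ and the convexity of $g$ give
$$F^*\le F\big(x^0+v(x^0,t)/T\big)\le F(x^0)-\Gamma(x^0,x^0)/T .$$
Hence the initial value of $V$ is at most $3T(F(x^0)-F^*)$. ∎

Theorems 2 and 3 together give the optimal complexity.

**Corollary 2.** *Let $1\le T\le\kappa/2$ and $0<\varepsilon\le1/(4T)$. Over problems (1) with quadratic $f$, the best feasible span method with stepsize bound $T/L$ needs*
$$\Theta\Big(\frac\kappa{\sqrt T}\log\frac1\varepsilon\Big)$$
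*iterations in the worst case to reduce the objective gap by the factor $\varepsilon$.*

**Remark 4.** With $T=\kappa$, Algorithm 1 converges with factor $1-1/(12\sqrt\kappa)$ on the problem of Theorem 1. So proximal gradient directions do suffice for acceleration on that problem. The obstruction is the rule that each new direction is computed at the exact subspace minimizer.

## 6 Conclusions

We have shown that the subspace optimality principle behind conjugate gradients does not carry its acceleration over to composite problems. Even for a quadratic smooth term, exact minimization along proximal gradient directions has the worst-case order of the plain proximal gradient method, for any memory and any stepsizes. For general feasible span methods, the largest admissible stepsize determines the optimal rate, and a fixed averaging scheme attains it.

Three questions are not settled here.

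- The regularizer in Theorem 1 is constructed for the purpose. We do not know whether the theorem holds for the $\ell_1$ norm with unrestricted stepsizes, or for subproblems solved only to a fixed relative accuracy.
- Our lower bounds concern scalar multiples of a fixed metric. They do not cover preconditioners whose shape changes between iterations.
- Theorem 3 uses that $f$ is quadratic. The optimal complexity of feasible span methods for general smooth strongly convex $f$ remains open.

## References

[1] A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16(3):697–725, 2006.

[2] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[3] J. Bok, J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. In *Conference on Learning Theory*, 2025.

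[4] J. Chen, X. M. Yang. Preconditioned proximal gradient methods with conjugate momentum: a subspace perspective. arXiv:2603.16573, 2026.

[5] S. Chen, S. Ma, W. Liu. Geometric descent method for convex composite minimization. In *Advances in Neural Information Processing Systems*, 2017.

[6] Y. Drori, A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 184:183–220, 2020.

[7] M. Elad, B. Matalon, M. Zibulevsky. Coordinate and subspace optimization methods for linear least squares with non-quadratic regularization. *Appl. Comput. Harmon. Anal.*, 23(3):346–367, 2007.

[8] S. Hamana, Y. Narushima. Proximal nonlinear conjugate gradient methods for composite optimization. arXiv:2604.11150, 2026.

[9] M. R. Hestenes, E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.*, 49(6):409–436, 1952.

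[10] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *International Conference on Machine Learning*, 2013.

[11] I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

[12] J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

[13] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 140:125–161, 2013.

[15] P. Patrinos, A. Bemporad. Proximal Newton methods for convex composite optimization. In *IEEE Conference on Decision and Control*, 2013.

[16] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.

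[17] Y. Yuan, J. Stoer. A subspace study on conjugate gradient algorithms. *Z. Angew. Math. Mech.*, 75(1):69–77, 1995.
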